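\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{D}}
\newcommand{\dL}{d_{\mathrm{L}}}

\title{\bf Generalizing and Benchmarking the AUC from Published ROC Curves under a Linear Case-Mix Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that anchor the area under the ROC curve (AUC) to a target population require patient-level validation data. We ask when published material can replace those data. Each study reports only an ROC curve, without thresholds, and covariate means by outcome group. We assume that the conditional distribution of the biomarker is shared across studies up to unknown increasing changes of assay scale. We also assume that its distribution function is linear in $L_0\ge2$ covariate functions among non-responders and $L_1\ge2$ among responders, which is automatic when the covariates are discrete strata. The exact number of studies needed is then $L=L_0+L_1$. For every biomarker, almost every choice of $L$ case mixes determines the ROC curve in every target population. With $L-1$ studies, identification fails for some smooth biomarker on an open set of case mixes. Reported AUC values alone require $L_0L_1$ studies. Suppose that the case mixes of $L+1$ studies are drawn independently from bounded joint densities supported away from the boundary. A minimum-distance estimator then attains the optimal rate $n^{-1/2}$, where $n$ is the group size, uniformly over targets and biomarkers and without smoothness conditions. With $L$ studies the bound has an additional logarithmic factor. We also give a checkable sufficient condition for a fixed collection of studies. When selection depends only on a covariate with $K$ levels, almost every choice of $2K$ studies suffices under additional smoothness and nondegeneracy conditions.
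\end{abstract}

\section{Introduction}\label{sec:intro}

A biomarker that reaches clinical use has usually been validated several times, often with conflicting results. Part of the disagreement is due to case mix. Discrimination depends on the severity of disease among the cases and on the conditions present among the controls \citep{Ransohoff}. The area under the receiver operating characteristic (ROC) curve, or AUC, therefore describes a biomarker together with a population.

\citet{Liu} make this dependence part of the estimand and set two goals: to generalize the AUC to a prespecified target, and to benchmark studies on a common population. Their calibration weighting estimator needs only summary statistics from the target, and they prove its consistency under a log-linear sampling model. It still needs patient-level data from each validation study. So do the methods of \citet{ElHay}, \citet{Li} and \citet{deJong}. A reviewer comparing published studies seldom has such data. What is available is a table of baseline characteristics and a plot of the ROC curve. The plot rarely shows thresholds, and thresholds from different laboratories need not be comparable.

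Existing meta-analytic methods summarize ROC curves or operating points across studies \citep{Kester,Rutter,Martinez}, or link studies through reported numerical thresholds \citep{Derezea}. They do not address whether unlabelled curves determine performance in a specified case mix. It is known that the AUC is a bilinear combination of within-stratum and cross-stratum AUCs \citep{Kallus}, and \citet{Movahhedrad} study how AUC comparisons change with the population mix when individual scores are available. Bilinearity suggests regressing reported AUCs on case mix, but that regression needs one study for each \emph{pair} of strata.

This article determines how much more the curves contain. The stratum-specific false and true positive rates trace one monotone path in a space of dimension $L=L_0+L_1$, where $L_0$ and $L_1$ count the strata, or more generally the terms of a linear model, in the two outcome groups. Each published curve is a planar projection of this path. Without thresholds, we do not know which points of different curves correspond. Our first result is that, for $L_0,L_1\ge2$, exactly $L$ generic studies are needed to determine the ROC curve in every case mix. Our second result is quantitative. If the case mixes are random with bounded joint densities away from the boundary, then with $L+1$ studies the error in every target AUC is of the same order as the error in the reports. This holds uniformly over all biomarker distributions in the model, including those with ties or with flat or vertical stretches in their ROC curves. To our knowledge, neither identification nor a rate was previously available for this problem.

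Recovering a curve from several views has been studied in computer vision, for instance for algebraic curves by \citet{Kaminski}. Our proof borrows the use of coverings and union bounds from the theory of generic projections \citep{Sauer,Hunt}. There the inverse of the projection is in general only H\"older continuous. We obtain a linear bound by adapting the covering to the local shape of the ROC curve and measuring error by area.

Section~\ref{sec:setup} describes the data and assumptions. Section~\ref{sec:methods} presents the estimator and the main results. Section~\ref{sec:bench} treats benchmarking, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Basic Setup}\label{sec:setup}

\subsection{Problem Settings and Notations}

Let $Y$ be a real-valued biomarker, $D\in\{0,1\}$ the response and $X$ the covariates. For $d=0,1$, let $g_d(X)\in\R^{L_d}$ be a bounded vector of linearly independent functions, with $g_d(X)^\top e_d=1$ for some fixed vector $e_d$. Throughout, $L_0,L_1\ge2$ and $L=L_0+L_1$. The \emph{case mix} of a population is
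\[
\nu=(\nu_0,\nu_1),\qquad \nu_d=\mathbb E\{g_d(X)\mid D=d\}.
\]
It lies in $\M=\M_0\times\M_1$, where $\M_d$ is the closed convex hull of the range of $g_d$. The set $\M_d$ has dimension $L_d-1$, and ``interior'', ``density'' and ``almost every'' refer to its affine hull. For $u\in\R^{L_d}$ put
\[
\|u\|=\max_{\nu_d\in\M_d}|\nu_d^\top u|,
\]
and write $u\succeq0$ if $\nu_d^\top u\ge0$ on $\M_d$.

In the leading example, $g_1$ lists indicators of disease stage and $g_0$ lists indicators of control type. Then $\nu_d$ is a vector of stratum proportions, $e_d$ is a vector of ones, and $\|\cdot\|$ is the maximum norm.

There are $J$ studies, and the population of study $j$ has case mix $\mu_j=(\mu_{j0},\mu_{j1})$. The study draws a random sample of at least $n$ subjects from each outcome group. It reports the sample means $\hat\mu_j$ and the empirical ROC curve $\hat R_j$, as a subset of the unit square. Nothing else is observed.

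\subsection{Estimand and Assumptions}

The estimand is the AUC of a target population,
\[
\tau=\Pr(Y_1>Y_0)+\tfrac12\Pr(Y_1=Y_0),
\]
where $Y_1$ and $Y_0$ are the biomarker values of an independent responder and non-responder from that population.

\begin{assumption}[Transportability up to Scale]\label{as:transport}
The distribution of $Y$ given $(X,D)$ is the same in all studies and targets. Study $j$ records an unknown strictly increasing function of $Y$, which may depend on $j$.
\end{assumption}

\begin{assumption}[Linear Case-Mix Model]\label{as:linear}
$\Pr(Y>y\mid X=x,D=d)=g_d(x)^\top\theta_d(y)$ for unknown functions $\theta_0$ and $\theta_1$.
\end{assumption}

Assumption~\ref{as:transport} weakens Assumption~3 of \citet{Liu} by allowing different assay scales. Assumption~\ref{as:linear} is no restriction when $X$ is discrete and $g_d$ lists its strata. When only marginal summaries are reported, it is an additivity assumption. Both assumptions are in force throughout.

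As $y$ decreases, $\theta=(\theta_0,\theta_1)$ moves from $0$ to $e=(e_0,e_1)$. We fill its jumps with line segments, which corresponds to counting ties as one half. Let $\Theta$ be the set of all continuous paths from $0$ to $e$ that are nondecreasing for $\succeq$, up to reparametrization. Every such path is the path of some biomarker. The ROC curve and the AUC at case mix $\nu$ are
\[
R_\theta(\nu)=\bigl\{(\nu_0^\top\theta_0(t),\ \nu_1^\top\theta_1(t))\bigr\}_t,
\qquad
\tau_\theta(\nu)=\int \nu_1^\top\theta_1\,d(\nu_0^\top\theta_0).
\]

Studies can only be informative about a new population if they differ from one another. The next assumption is invoked only where stated.

\begin{assumption}[Variation in Case Mix]\label{as:design}
The vectors $\mu_1,\dots,\mu_J$ are independent. Each has a density on $\M$ that is bounded by $B$ and vanishes outside a fixed compact subset $\M'$ of the interior of $\M$.
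\end{assumption}

Selection may thus depend on both covariates and response, as in case--control studies, and it is not modelled. Sections~\ref{sec:fixed} and~\ref{sec:cohort} give results without Assumption~\ref{as:design}.

\section{Methods}\label{sec:methods}

\subsection{Identification from Published Curves}

An ROC curve meets each line $x+y=s$, $0\le s\le2$, in exactly one point. The L\'evy distance $\dL(R,R')$ is the largest maximum-norm distance between the points of $R$ and $R'$ on the same line. We measure the difference between two biomarkers by
\[
\err(\theta,\theta')=\sup_{\nu\in\M}\ \bigl\{\text{unsigned area between }R_\theta(\nu)\text{ and }R_{\theta'}(\nu)\bigr\}.
\]
This bounds the difference in AUC, and in every partial AUC, in all targets. The targets include single strata and case mixes outside the range of the studies. The uncertainty left by curves known to accuracy $\delta$ is
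\begin{equation}\label{eq:Delta}
\Delta_\theta(\delta)=\sup\Bigl\{\err(\theta,\theta'):\ \theta'\in\Theta,\ \max_{j\le J}\dL\bigl(R_\theta(\mu_j),R_{\theta'}(\mu_j)\bigr)\le\delta\Bigr\}.
\end{equation}
In particular, $\Delta_\theta(0)=0$ means that the study curves identify the ROC curve of every target.

\begin{theorem}[Identification and stability]\label{thm:main}
Let $J\ge L$.
\begin{enumerate}
\item[(i)] For every $\theta\in\Theta$, we have $\Delta_\theta(0)=0$ for almost every $(\mu_1,\dots,\mu_J)$.
\item[(ii)] Under Assumption~\ref{as:design}, for each $\eta>0$ there is $C=C(\eta,J,\M,\M',B)$ with the following property. For every $\theta\in\Theta$ and $0<\delta\le1/2$, with probability at least $1-\eta$,
\[
\Delta_\theta(\delta)\le
\begin{cases}
C\delta, & J\ge L+1,\\
C\delta\log(1/\delta), & J=L.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The constant does not depend on the biomarker. No assumption is made about the errors of size $\delta$, so they may come from sampling, from rounding or from digitizing a printed figure.

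\subsection{Minimum-Distance Estimation}

We fit one path to all the reports:
\[
T(\theta')=\max_{j\le J}\dL\bigl(\hat R_j,R_{\theta'}(\hat\mu_j)\bigr),\qquad
\hat\theta\in\arg\min_{\theta'\in\Theta}T(\theta'),\qquad
\hat\tau(\nu)=\tau_{\hat\theta}(\nu).
\]
A minimizer exists by compactness, and there is no tuning parameter. For $0<\alpha<1$ put
\[
\delta_n=\frac{\sqrt L+\sqrt{2\log(6J/\alpha)}}{\sqrt n},\qquad
\hat\Theta=\{\theta'\in\Theta:T(\theta')\le2\delta_n\}.
\]

\begin{theorem}[Coverage and rate]\label{thm:rate}
\begin{enumerate}
\item[(i)] For any fixed study populations, with probability at least $1-\alpha$, the set $\hat\Theta$ contains $\theta$ and $\hat\theta$, and $\err(\theta,\theta')\le\Delta_\theta(4\delta_n)$ for all $\theta'\in\hat\Theta$.
\item[(ii)] Under Assumption~\ref{as:design}, with $J$ fixed and uniformly in $\theta\in\Theta$,
\[
\sup_{\nu\in\M}|\hat\tau(\nu)-\tau_\theta(\nu)|\le\err(\theta,\hat\theta)=
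\begin{cases}
O_P(n^{-1/2}), & J\ge L+1,\\
O_P(n^{-1/2}\log n), & J=L.
\end{cases}
\]
\item[(iii)] With $J$ fixed and $n$ subjects in each group, no estimator of a target AUC has error $o_P(n^{-1/2})$ uniformly in $\theta$, even if it uses all patient-level data.
\end{enumerate}
\end{theorem}

By (i), the ranges $\{\tau_{\theta'}(\nu):\theta'\in\hat\Theta\}$ are finite-sample confidence sets, valid simultaneously for all targets, whether or not the AUC is identified. By (ii) and (iii), under Assumption~\ref{as:design} the reports of $L+1$ studies give the same rate as their patient-level records.

\subsection{The Number of Studies Required}

Call a path \emph{regular} on an interval if it is continuously differentiable there and $\nu_d^\top\dot\theta_d>0$ on $\M_d$ for both $d$. We say that the AUC at $\nu$ is \emph{not identified} if some $\theta'\in\Theta$ has the same ROC curve as $\theta$ in every study while $\tau_{\theta'}(\nu)\ne\tau_\theta(\nu)$.

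\begin{theorem}[Necessity]\label{thm:lower}
\begin{enumerate}
\item[(i)] Let $J\le L-2$, and let $\theta$ be regular on some interval. For almost every $(\mu_1,\dots,\mu_J,\nu)$, the AUC at $\nu$ is not identified.
\item[(ii)] Let $J=L-1$, $\nu\in\M$, and let $O$ be a nonempty open subset of the interior of $\M$. There is a smooth regular path $\theta$ for which the AUC at $\nu$ is not identified on a nonempty open set of $(\mu_1,\dots,\mu_J)\in O^J$.
\item[(iii)] If $J<L_0L_1$, then for almost every $(\mu_1,\dots,\mu_J,\nu)$ there are two paths with equal AUCs in every study and different AUCs at $\nu$. If $J\ge L_0L_1$, the AUCs of almost every $J$ studies determine all target AUCs.
\end{enumerate}
\end{theorem}

Thus $L_0+L_1$ is the smallest $J$ for which Theorem~\ref{thm:main}(i) holds. With five strata in each outcome group, ten curves do the work of twenty-five AUC values.

\subsection{A Checkable Condition for Fixed Studies}\label{sec:fixed}

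The next condition involves only the case mixes. A \emph{common median split} consists of a study $j^*$, a set $A$ of $\lceil J/2\rceil-1$ other studies, and nonzero vectors $u_0,u_1$ such that, for both $d=0$ and $d=1$,
\begin{equation}\label{eq:split}
\mu_{jd}^\top u_d\ge0\ \text{ for }j\in A\cup\{j^*\},\qquad
\mu_{jd}^\top u_d\le0\ \text{ for }j\notin A.
\end{equation}
In words, hyperplanes through the same study halve the studies in the same way in both outcome groups.

\begin{theorem}[Fixed studies]\label{thm:fixed}
Suppose that $\mu_1,\dots,\mu_J$ are interior points of $\M$ with no common median split. There is a constant $C$, depending only on these points and $\M$, such that $\Delta_\theta(\delta)\le C\delta$ for every $\theta\in\Theta$ and $\delta\ge0$.
\end{theorem}

\subsection{Selection on Covariates Only}\label{sec:cohort}

\citet{Liu} mainly consider selection that depends on $X$ alone. Let $X\in\{1,\dots,K\}$, and let $g_0$ and $g_1$ both list its strata, so that $L=2K$. Suppose that $p_k=\Pr(D=1\mid X=k)\in(0,1)$ is common to all populations. If study $j$ has stratum proportions $q_j$, then
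\[
\mu_{j0}\propto\bigl(q_{jk}(1-p_k)\bigr)_k,\qquad \mu_{j1}\propto(q_{jk}p_k)_k .
\]
Each of these vectors determines the other, so Assumption~\ref{as:design} fails. The same number of studies nevertheless suffices under conditions on the biomarker. Put $U_k=(1-p_k)\theta_{0k}$ and $V_k=p_k\theta_{1k}$.

\begin{theorem}[Covariate shift]\label{thm:cohort}
\begin{enumerate}
\item[(i)] Suppose that the distributions of $Y$ given $(X,D)$ are supported on a common compact interval and have positive, continuously differentiable densities on it. Suppose also that $\Pr(D=1\mid Y=y,X=k)$ is not constant in $k$ at any $y$ in the interval. If $J\ge2K$, then $\Delta_\theta(\delta)=O(\delta)$ as $\delta\to0$ for almost every $(q_1,\dots,q_J)$. If $J\le2K-2$, the AUC is not identified for almost every choice of study and target proportions.
\item[(ii)] Suppose instead that all $U_k$ and $V_k$ are real analytic functions of $y\in\R$. Suppose also that, for some $k,l$, the function $U_kV_l-U_lV_k$ is not a linear combination of $1,U_k,U_l,V_k,V_l$. If $J\ge2K$, then $\Delta_\theta(\delta)\to0$ as $\delta\to0$ for almost every $(q_1,\dots,q_J)$.
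\end{enumerate}
\end{theorem}

For almost every choice of $J\ge2K$ studies, Theorem~\ref{thm:rate}(i) then makes $\hat\tau$ root-$n$ consistent under (i) and consistent under (ii). Here the constants may depend on the biomarker.

Part (ii) covers the normal outcome model with common variance and means $m_{dk}$, provided that two strata $k,l$ have four distinct means and $m_{1k}-m_{0k}\ne m_{1l}-m_{0l}$. In that case the seven functions $1,U_k,U_l,V_k,V_l,U_kV_l,U_lV_k$ have different orders as $y\to\infty$, and so they are linearly independent.

\subsection{Practical Guidance}

Table~\ref{tab:guide} collects the guarantees. When $g_0$ and $g_1$ list strata, $T$ can be minimized to within $O(n^{-1/2})$ over monotone lattice paths of mesh $n^{-1/2}$. This is a bottleneck path problem on an acyclic graph with $O(n^{L/2})$ vertices, and the approximation does not change the rates. It is practical only for small $L$.

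\begin{table}[ht]
\centering\small
\caption{Guarantees for the target AUC under Assumptions~\ref{as:transport} and~\ref{as:linear}}
\label{tab:guide}
\begin{tabular}{lll}
\toprule
\textbf{Studies} & \textbf{Biomarker} & \textbf{Error}\\
\midrule
Assumption~\ref{as:design}, $J\ge L+1$ & arbitrary & $O_P(n^{-1/2})$\\
Assumption~\ref{as:design}, $J=L$ & arbitrary & $O_P(n^{-1/2}\log n)$\\
Fixed and interior, no common median split & arbitrary & $O_P(n^{-1/2})$\\
Generic selection on $X$ only, $J\ge2K$ & as in Theorem~\ref{thm:cohort}(i) & $O_P(n^{-1/2})$\\
Generic selection on $X$ only, $J\ge2K$ & as in Theorem~\ref{thm:cohort}(ii) & $o_P(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{AUC Comparison through Benchmarking}\label{sec:bench}

The results support three kinds of comparison. First, rejecting when $\hat\Theta$ is empty gives a level-$\alpha$ test of the hypothesis that the linear case-mix model explains all differences among the published curves. Second, a new study can be compared with the AUC that earlier studies predict at its case mix. Third, suppose that two assays or regimens have each been evaluated in a collection of studies covered by Table~\ref{tab:guide}. Their AUC difference is then estimated at the corresponding rate in all anchor populations at once, so the anchor may be chosen after seeing the data.

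A small example shows why the arrangement of the studies matters. Take two strata, and let $b$ and $a$ be the proportions in the first stratum among non-responders and responders. Suppose that the distribution of $Y$ depends only on the stratum, and that all values in the first stratum exceed all values in the second. Then $\tau=\frac12+\frac12(a-b)$. Reversing the order of the strata gives $\tau=\frac12-\frac12(a-b)$. A study with $a=b$ has the diagonal ROC curve under both biomarkers. No number of such studies can tell whether the AUC at $(b,a)=(0.2,0.8)$ is $0.8$ or $0.2$.

Now take three studies with $(b,a)$ equal to $(0.2,0.5)$, $(0.5,0.8)$ and $(0.8,0.2)$. The second has the median value of $b$ and the first has the median value of $a$, so there is no common median split. By Theorem~\ref{thm:fixed}, these three curves determine every target ROC curve for every biomarker. Favorable collections of $L-1$ studies therefore exist, although by Theorem~\ref{thm:lower}(ii) they are not almost all collections.

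\section{Conclusion and Discussion}\label{sec:disc}

Under a linear case-mix model and a transportable biomarker, generalization and benchmarking of the AUC are possible without patient-level data from any population. Thresholds, a common assay scale and a sampling model are not needed. Variation in case mix across $L_0+L_1$ generic studies takes their place. This is a reason for validation studies to report full ROC curves together with covariate summaries by outcome group.

The approach complements that of \citet{Liu}, which needs only one study and no linear model but does need patient-level records. Like theirs, it does not correct for unmeasured differences that alter the biomarker distribution. Our results are theoretical. We have not examined finite-sample performance, and the constants can be large when the studies have similar case mixes. We do not know whether the logarithm at $J=L$ is necessary. For selection on covariates only, the case $J=2K-1$ and the rate without smoothness remain open.

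\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:lemmas} gives three lemmas. Sections~\ref{app:main}--\ref{app:cohort} prove Theorems~\ref{thm:main}--\ref{thm:cohort} in order.

\section{Technical Details of Mathematical Results}

\subsection{Preliminary Lemmas}\label{app:lemmas}

Fix an interior reference case mix $\nu^\circ$ and a compact subset $\M'$ of the interior of $\M$. There is $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:kappa}
\kappa\|u\|\le\nu_d^\top u\le\|u\|\qquad\text{for all }u\succeq0\text{ and }\nu\in\M'\cup\{\nu^\circ\}.
\end{equation}
Indeed, for small $\kappa$ and any $\nu_d'\in\M_d$, we can write $\nu_d=\kappa\nu_d'+(1-\kappa)\nu_d''$ with $\nu_d''\in\M_d$. We apply \eqref{eq:kappa} repeatedly to increments of paths.

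Put $x_d=\nu_d^{\circ\top}\theta_d$, and parametrize $\theta$ by $t=x_0+x_1\in[0,2]$. In this parametrization all paths are $\kappa^{-1}$-Lipschitz, so $\Theta$ is compact in the uniform norm. The following lemma shows that $T$ and $\err$ are continuous.

\begin{lemma}\label{lem:curves}
Let $(P_0,P_1)$ and $(Q_0,Q_1)$ be continuous nondecreasing parametrizations, on a common interval, of two ROC curves.
\begin{enumerate}
\item[(i)] If $|P_d-Q_d|\le\delta$ throughout for both $d$, then the L\'evy distance is at most $\delta$.
\item[(ii)] The area between the curves is at most $\int|P_1-Q_1|\,dP_0+\int|P_0-Q_0|\,dQ_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), suppose that $(x,y)$ lies on one curve and $(x-r,y+r)$ on the other, with $r>\delta$. The first curve then has a point strictly to the left of and strictly above $(x,y)$, contradicting monotonicity. For (ii), the two integrals are the areas between each curve and the intermediate curve $(P_0,Q_1)$.
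\end{proof}

For $z=(z_0,z_1)\in\R^L$, let $\rho_d(z)=\min_t\|z_d-\theta_d(t)\|$. The next lemma says that a point away from the path is unlikely to project close to a study's curve. Closeness is measured on a separate scale along each axis.

\begin{lemma}\label{lem:small}
Under Assumption~\ref{as:design}, there is $C=C(\M,\M',B)$ such that, whenever $\rho_0(z),\rho_1(z)>0$ and $\epsilon>0$,
\[
\Pr\Bigl\{\text{for some }t,\ \ |\mu_{jd}^\top(z_d-\theta_d(t))|\le\epsilon\rho_d(z)\text{ for both }d\Bigr\}\le C\epsilon .
\]
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{eq:slab}
\operatorname{vol}\{\nu_d\in\M_d:|\nu_d^\top u|\le r\|u\|\}\le Cr\qquad(u\ne0,\ r>0).
\end{equation}
It suffices to consider $r<1/2$ and a nonempty set. The affine function $\nu_d^\top u$ then varies by at least $\|u\|/2$ on $\M_d$. Its gradient has length at least a constant times $\|u\|$, so the set lies in a slab of width $Cr$.

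We may assume $\epsilon\le1$. Write $\rho_d=\rho_d(z)$, and let $s_d$ attain the minimum defining $\rho_d$. By \eqref{eq:kappa}, any $t$ realizing the event satisfies
\[
|x_d(t)-x_d(s_d)|\le\kappa^{-1}|\mu_{jd}^\top(\theta_d(t)-\theta_d(s_d))|\le2\rho_d/\kappa\qquad(d=0,1).
\]
Hence $t$ lies in a nonrandom interval on which $x_0/\rho_0+x_1/\rho_1$ varies by at most $8/\kappa$. Divide this interval into at most $9/(\kappa\epsilon)$ pieces, on each of which that function varies by at most $\epsilon$. Fix a point $t'$ in each piece.

If the event occurs at a point of the piece containing $t'$, then
\[
|\mu_{jd}^\top(z_d-\theta_d(t'))|\le(1+\kappa^{-1})\epsilon\rho_d\le(1+\kappa^{-1})\epsilon\,\|z_d-\theta_d(t')\|\qquad(d=0,1).
\]
By \eqref{eq:slab} and the bound on the joint density, these two conditions hold together with probability at most $C\epsilon^2$. Summing over the pieces proves the lemma.
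\end{proof}

Call $z$ \emph{feasible}, with \emph{witnesses} $t_1,\dots,t_J$, if
\begin{equation}\label{eq:feasible}
|\mu_{jd}^\top(z_d-\theta_d(t_j))|\le\delta\qquad\text{for all }j\text{ and }d.
\end{equation}
Every point of a path $\theta'$ allowed in \eqref{eq:Delta} is feasible. Given witnesses, put
\[
t_-=\min_jt_j,\qquad t_+=\max_jt_j,\qquad S_d=x_d(t_+)-x_d(t_-).
\]

\begin{lemma}\label{lem:feasible}
Suppose that all $\mu_j$ lie in $\M'$ and that, for some $\Lambda\ge1$,
\begin{equation}\label{eq:cond}
\|u\|\le\Lambda\max_j|\mu_{jd}^\top u|\qquad\text{for all }u\in\R^{L_d},\ d=0,1.
\end{equation}
Then every feasible $z$ satisfies
\begin{align}
\|z_d-\theta_d(t)\|&\le\Lambda(\delta+S_d/\kappa)\quad\text{for all }t\in[t_-,t_+],\label{eq:upper}\\
\rho_d(z)&\ge\kappa S_d/2-\delta.\label{eq:lowerdist}
\end{align}
\end{lemma}

\begin{proof}
For $t\in[t_-,t_+]$, \eqref{eq:kappa} and \eqref{eq:feasible} give $|\mu_{jd}^\top(z_d-\theta_d(t))|\le\delta+S_d/\kappa$ for all $j$. Now \eqref{eq:upper} follows from \eqref{eq:cond}. If $s_d$ attains $\rho_d(z)$, then $|x_d(t_j)-x_d(s_d)|\le\{\delta+\rho_d(z)\}/\kappa$ for every $j$. Hence $S_d\le2\{\delta+\rho_d(z)\}/\kappa$, which is \eqref{eq:lowerdist}.
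\end{proof}

\subsection{Proof of Identification and Stability}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove (ii) first. Since $J\ge L_d$, the vectors $\mu_{1d},\dots,\mu_{Jd}$ span $\R^{L_d}$ outside a Lebesgue null set. Their joint density is bounded. We can therefore choose $\Lambda$, depending only on $\eta,J,\M,B$, so that \eqref{eq:cond} holds with probability at least $1-\eta/2$. Below, $C$ may depend on these quantities and on $\M'$, but never on $\theta$ or $\delta$.

Put $h_0=4\delta/\kappa$, $h_k=2^kh_0$ and $C_1=5\Lambda/\kappa$. Since $\Delta_\theta\le1$, we may assume $h_0\le1$.

\medskip\noindent\textbf{Step 1: a nonrandom family of cells.}
We construct finitely many closed sets, called cells. Each has \emph{scales} $H_0,H_1$ and \emph{widths} $\ell_0,\ell_1\ge\delta$, and $\|z_d-z_d'\|\le\ell_d$ for any two of its points. They will have the following property: under \eqref{eq:cond}, every feasible $z$, with any choice of witnesses, lies in a cell for which
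\begin{equation}\label{eq:assigned}
\|z_d-\theta_d(t_1)\|\le C_1H_d\qquad(d=0,1).
\end{equation}
We describe the cells for the case $S_1\le S_0$. The cells for $S_0\le S_1$ are obtained by exchanging the two outcome groups.

For a level $k\ge0$ and an integer $i$, let $\xi_{ki}=\min\{t:x_1(t)\ge ih_k\}$, with $\xi_{ki}=2$ if $ih_k>1$. Put
\[
w_{ki}=x_0(\xi_{k,i+5})-x_0(\xi_{k,i-5}),\qquad\text{so that}\quad\sum_iw_{ki}\le10 .
\]
For $0\le i\le1/h_k$, define the box
\[
\mathcal B_{ki}(H_0,H_1)=\{z:\|z_d-\theta_d(\xi_{ki})\|\le C_1H_d,\ d=0,1\}.
\]

\emph{Coarse cells.} These are the boxes $\mathcal B_{0i}(H_0,H_1)$ with $H_0=w_{0i}+h_0$ and $H_1=h_0$. Their widths are $\ell_d=2C_1H_d$.

Suppose that $S_1<2h_0$, and let $i=\lfloor x_1(t_-)/h_0\rfloor$. Then $\xi_{0i}\le t_-\le t_+\le\xi_{0,i+5}$. Consequently $S_d\le2H_d$ and $x_d(t_-)-x_d(\xi_{0i})\le H_d$ for both $d$. By \eqref{eq:upper} and \eqref{eq:kappa}, $z$ lies in this cell and satisfies \eqref{eq:assigned}.

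\emph{Fine cells.} Consider each level $k\ge0$ with $h_k\le1$, each $0\le i\le1/h_k$, and each pair of scales
\[
H_1=h_k,\qquad H_0=2^mh_k\le w_{ki}\quad(m=1,2,\dots).
\]
Cover $\mathcal B_{ki}(H_0,H_1)$ by at most $C2^{kL}$ closed sets of widths $\ell_d=2^{-k}H_d$. These widths are at least $h_0\ge\delta$. Keep a set as a cell if it contains a point $z^c$ with
\begin{equation}\label{eq:far}
\rho_d(z^c)\ge\kappa H_d/4\qquad(d=0,1),
\end{equation}
and fix one such point.

Suppose that $S_1\ge2h_0$. Choose $k$ with $2h_k\le S_1<4h_k$, and $i$ with $x_1(t_-)<ih_k<x_1(t_+)$. Then
\[
\xi_{k,i-5}\le t_-\le\xi_{ki}\le t_+\le\xi_{k,i+5},
\]
so $2h_k\le S_0\le w_{ki}$. Choose $m\ge1$ with $H_0\le S_0<2H_0$. Now $H_d\le S_d\le4H_d$ for both $d$. By \eqref{eq:upper}, $z$ lies in $\mathcal B_{ki}(H_0,H_1)$ and satisfies \eqref{eq:assigned}. Since $S_d\ge h_0=4\delta/\kappa$, \eqref{eq:lowerdist} gives $\rho_d(z)\ge\kappa H_d/4$. Any covering set that contains $z$ has therefore been kept.

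\medskip\noindent\textbf{Step 2: the area is controlled by the cells that are hit.}
Call a cell \emph{hit} if it contains a feasible point, and put
\[
W=\sum_{\text{hit cells}}(H_1\ell_0+H_0\ell_1).
\]
We claim that, under \eqref{eq:cond},
\begin{equation}\label{eq:W}
\Delta_\theta(\delta)\le CW.
\end{equation}

Let $\theta'$ be allowed in \eqref{eq:Delta}. Reparametrize each of $\theta$ and $\theta'$ by the sum $s\in[0,2]$ of its false and true positive rates in study~1. Call the results $y(s)$ and $z(s)$. Both are continuous and nondecreasing, and
\begin{equation}\label{eq:study1}
|\mu_{1d}^\top(z_d(s)-y_d(s))|\le\delta\qquad(d=0,1).
\end{equation}
Thus $z(s)$ is feasible with a first witness satisfying $\theta(t_1)=y(s)$.

For a cell $c$, let $I_c$ be the closed set of $s$ such that $z(s)\in c$ and $\|z_d(s)-y_d(s)\|\le C_1H_d$ for both $d$. By Step~1, the sets $I_c$ of the hit cells cover $[0,2]$. For $s,s'\in I_c$ we have $\|z_d(s)-z_d(s')\|\le\ell_d$. By \eqref{eq:kappa} and \eqref{eq:study1}, we also have
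\[
\|y_d(s)-y_d(s')\|\le(\ell_d+2\delta)/\kappa\le3\ell_d/\kappa .
\]
Apply these bounds to the smallest and largest elements of $I_c$. For any target $\nu\in\M$, they give
\[
\int_{I_c}|\nu_1^\top(y_1-z_1)|\,d(\nu_0^\top y_0)+\int_{I_c}|\nu_0^\top(y_0-z_0)|\,d(\nu_1^\top z_1)
\le\frac{3C_1}{\kappa}H_1\ell_0+C_1H_0\ell_1 .
\]
Summing over the hit cells and using Lemma~\ref{lem:curves}(ii) proves \eqref{eq:W}.

\medskip\noindent\textbf{Step 3: the expectation of $W$.}
Whether or not they are hit, the coarse cells contribute at most
\begin{equation}\label{eq:coarse}
C\sum_{0\le i\le1/h_0}(w_{0i}+h_0)h_0\le Ch_0 .
\end{equation}
If a fine cell of level $k$ is hit, then by \eqref{eq:far} each study $j$ has a time $t_j$ with
\[
|\mu_{jd}^\top(z_d^c-\theta_d(t_j))|\le\delta+\ell_d\le2^{1-k}H_d\le\frac{8}{\kappa}2^{-k}\rho_d(z^c)\qquad(d=0,1).
\]
The point $z^c$ is nonrandom and the studies are independent. By Lemma~\ref{lem:small}, the cell is hit with probability at most $C2^{-kJ}$.

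A hit fine cell adds $2^{1-k}H_0h_k=2H_0h_0$ to $W$. For fixed $k$ and $i$, the admissible values of $H_0$ sum to at most $2w_{ki}$. The expected contribution of level $k$ is therefore at most
\[
C\,2^{kL}\,2^{-kJ}\,h_0\sum_iw_{ki}\le Ch_0\,2^{-k(J-L)} .
\]
There are at most $1+\log_2(1/h_0)$ levels. Hence $\mathbb EW\le C\delta$ if $J>L$, and $\mathbb EW\le C\delta\log(1/\delta)$ if $J=L$. Markov's inequality at level $\eta/2$, together with \eqref{eq:W}, proves (ii).

For (i), note that $\Delta_\theta(0)\le\Delta_\theta(\delta)$. Letting $\delta\to0$ and then $\eta\to0$ gives $\Delta_\theta(0)=0$ almost surely under Assumption~\ref{as:design}. Apply this to uniform distributions on a sequence of compact sets exhausting the interior of $\M$.
\end{proof}

\subsection{Proof of Coverage and Rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Consider one of the $2J$ samples. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that its empirical distribution function has uniform error above $r$ with probability at most $2e^{-2nr^2}$. For the same sample, let
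\[
Z=\sup_{\|u\|\le1}|(\hat\mu_{jd}-\mu_{jd})^\top u|.
\]
The functions $g_d^\top u$ with $\|u\|\le1$ lie in the $L^2$ unit ball of a space of dimension at most $L$. Expanding in an orthonormal basis gives $\mathbb EZ\le\sqrt{L/n}$. If the sample has size $n'\ge n$, changing one observation changes $Z$ by at most $2/n'$. The bounded differences inequality \citep{McDiarmid} gives $\Pr(Z>\mathbb EZ+r)\le e^{-nr^2/2}$.

By a union bound, with probability at least $1-\alpha$ both errors are at most $\delta_n$ in all samples. Every path satisfies $\|\theta'_d(t)\|\le1$. On this event, Lemma~\ref{lem:curves}(i) therefore gives
\[
\dL(\hat R_j,R_\theta(\mu_j))\le\delta_n,\qquad
\dL(R_{\theta'}(\hat\mu_j),R_{\theta'}(\mu_j))\le\delta_n\quad\text{for all }\theta'\in\Theta .
\]
Thus $T(\hat\theta)\le T(\theta)\le2\delta_n$. Any $\theta'\in\hat\Theta$ satisfies $\dL(R_{\theta'}(\mu_j),R_\theta(\mu_j))\le4\delta_n$ for all $j$, which proves (i).

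(ii) Apply (i) conditionally on the study populations, and then apply Theorem~\ref{thm:main}(ii) with $\delta=4\delta_n$.

(iii) Let $Y$ be independent of $X$ given $D$, and uniform on $[0,1]$ among non-responders. Among responders, let its density be $1+\epsilon(2y-1)$, with $\epsilon=0$ or $\epsilon=(nJ)^{-1/2}$. Every target AUC equals $1/2+\epsilon/6$. The Kullback--Leibler divergence between the two laws of the full data is at most $nJ\epsilon^2/3=1/3$. By Pinsker's inequality their total variation distance is below $1/2$. An estimator with error $o_P(n^{-1/2})$ would distinguish them with probability tending to one, which is impossible.
\end{proof}

\subsection{Proof of Necessity}

Near a point of a regular stretch of $\theta$, the curve $R_\theta(\nu)$ is the graph of a continuously differentiable function $\varphi_\nu$. Define
\begin{equation}\label{eq:f}
f_\nu(z)=\nu_1^\top z_1-\varphi_\nu(\nu_0^\top z_0).
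\end{equation}
Replacing an arc of $\theta$ by a nondecreasing arc with the same endpoints leaves $R_\theta(\nu)$ unchanged if $f_\nu=0$ along the new arc. Where $\theta$ has tangent $(u,v)$, the gradient of $f_\nu$ is a positive multiple of
\begin{equation}\label{eq:grad}
\bigl(-\nu_0/\nu_0^\top u,\ \ \nu_1/\nu_1^\top v\bigr).
\end{equation}
This vector is orthogonal to $(u,v)$. It is orthogonal to $w=(w_0,w_1)$ if and only if
\begin{equation}\label{eq:poly}
(\nu_0^\top w_0)(\nu_1^\top v)=(\nu_1^\top w_1)(\nu_0^\top u).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Fix an interior point of the regular stretch. If \eqref{eq:poly} holds for all $\nu$, then $\nu_0^\top w_0/\nu_0^\top u$ and $\nu_1^\top w_1/\nu_1^\top v$ equal a common constant, so $w$ is proportional to $(u,v)$. For any other $w$, \eqref{eq:poly} is a nontrivial polynomial equation in $\nu$. Hence \eqref{eq:grad} avoids any given proper subspace of $(u,v)^\perp$ for almost every $\nu$.

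Since $J+1\le L-1$, the gradients of $f_\nu,f_{\mu_1},\dots,f_{\mu_J}$ are linearly independent for almost every choice of target and studies. Complete these functions to a local $C^1$ coordinate system. Along the path, add a small nonnegative smooth bump to the coordinate $f_\nu$ and leave the other coordinates unchanged. The perturbation is small in $C^1$, so the new path is still increasing. It has the same ROC curve in every study and a strictly larger AUC at $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We construct a second solution of the equations $f_{\mu_j}=0$ that leaves the path and rejoins it. We then show that it persists when the studies are perturbed.

\medskip\noindent\textbf{Step 1: base studies.}
Choose $\mu_1\in O$ with $\mu_{10}\ne\nu_0$. Choose $k=(k_0,k_1)$ such that both components are nonzero, $\mu_{1d}^\top k_d=0$, and $\nu_0^\top k_0\ne0$. Changing the sign of $k_1$ if necessary, we have
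\begin{equation}\label{eq:target}
\nu_1^\top k_1\ne\nu_0^\top k_0 .
\end{equation}
The case mixes $\nu'$ with $\nu_0'^\top k_0=\nu_1'^\top k_1$ form an affine set $\mathcal H$ of dimension $L-3\ge1$ through $\mu_1$, and this common value is not constant on $\mathcal H$. Choose $\mu_2,\mu_3\in\mathcal H\cap O$ with midpoint $\mu_1$, and rescale $k$, so that the common value is $1$ at $\mu_2$ and $-1$ at $\mu_3$. Choose the remaining studies in $\mathcal H\cap O$ so that the $L-2$ points $\mu_2,\dots,\mu_J$ are affinely independent.

Let $Az=(\mu_{j1}^\top z_1-\mu_{j0}^\top z_0)_{j\le J}$. Rows $2,\dots,J$ of $A$ are linearly independent, and row~1 is the average of rows~2 and~3. Thus
\[
\ker A=\operatorname{span}\{e,k\},\qquad \operatorname{range}A=\{G:2G_1=G_2+G_3\}.
\]

\medskip\noindent\textbf{Step 2: the path.}
For a small $\beta>0$, put
\[
G_1(t)=\frac{t^2}2,\qquad
G_2(t)=\frac{t^2}2-\frac\beta2\Bigl(t-\frac{t^3}3\Bigr),\qquad
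G_3(t)=\frac{t^2}2+\frac\beta2\Bigl(t-\frac{t^3}3\Bigr),
\]
and $G_j=0$ for $j>3$. Direct calculation gives
\[
G_2(t+\sigma)+G_3(t-\sigma)-2G_1(t)=\sigma\Psi_0(t,\sigma),\qquad
\Psi_0(t,\sigma)=\sigma-\beta(1-t^2-\sigma^2/3).
\]
On the rectangle $|t|\le2$, $|\sigma|\le1$, we have $\partial_\sigma\Psi_0>0$, and the zero set of $\Psi_0$ is the graph of a smooth function $\sigma_0(t)$. This function is positive on $(-1,1)$ and has simple zeros at $\pm1$. Moreover $|\sigma_0|+|\sigma_0'|=O(\beta)$. Fix $\beta$ so that $|\sigma_0|<1/2$ and $|\sigma_0'|\,\|k_d\|<1/2$ for both $d$.

Choose a smooth, compactly supported $\psi:\R\to\R^L$ with $A\psi(t)=G(t)$ for $|t|\le4$. Put $\gamma_\epsilon(t)=te+\epsilon\psi(t)$. For small $\lambda,\epsilon>0$,
\[
\theta(t)=e/2+\lambda\gamma_\epsilon(t),\qquad |t|\le1/(2\lambda),
\]
is a smooth regular path from $0$ to $e$. Translation and scaling do not affect the argument, so we work with $\gamma_\epsilon$. Let $f_j$ be the function \eqref{eq:f} for $\gamma_\epsilon$ and study $j$. It is smooth in $z$, $\epsilon$ and the case mix. At the base studies,
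\begin{equation}\label{eq:expand}
f_j(z)=(Az)_j-\epsilon\,(A\psi)_j(\mu_{j0}^\top z_0)+O(\epsilon^2).
\end{equation}

\medskip\noindent\textbf{Step 3: the second solution.}
Write $z=\gamma_\epsilon(t)+\sigma k+w$ with $w\in(\ker A)^\perp$. For $\epsilon=0$ at the base studies, $f_j(z)=(Aw)_j$. By the implicit function theorem, the equations $f_2=\dots=f_J=0$ have a unique small solution $w$. This holds on the whole rectangle, for small $\epsilon$ and for studies near the base studies. The solution is smooth in all variables and vanishes for $\epsilon=0$ at the base studies. By uniqueness, it also vanishes whenever $\sigma=0$.

It remains to solve $\Phi=0$, where $\Phi(t,\sigma)$ is $2f_1-f_2-f_3$ evaluated at this $z$. Since $\Phi(t,0)=0$, we can write $\Phi=\sigma\Psi$ with $\Psi$ smooth. At the base studies, \eqref{eq:expand} gives $\Phi=\epsilon\sigma\Psi_0+O(\epsilon^2)$. By joint smoothness, $\Psi/\epsilon\to\Psi_0$ in $C^1$ as $\epsilon\to0$.

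Fix a small $\epsilon$, and then a sufficiently small neighborhood of the base studies. Throughout this neighborhood, $\Psi/\epsilon$ is $C^1$-close to $\Psi_0$. Its zero set is therefore the graph of a function $\sigma(t)$ that is $C^1$-close to $\sigma_0$ and has zeros $t^\pm$ near $\pm1$. The arc
\[
z(t)=\gamma_\epsilon(t)+\sigma(t)k+w(t,\sigma(t)),\qquad t^-\le t\le t^+,
\]
begins and ends on $\gamma_\epsilon$ and satisfies $f_j=0$ for every $j$. It is $C^1$-close to $te+\sigma_0(t)k$, so it is increasing. Substituting it into the path preserves every study curve. The AUC at $\nu$ changes by $\lambda^2$ times a quantity that can be made arbitrarily close to
\[
(\nu_1^\top k_1-\nu_0^\top k_0)\int_{-1}^1\sigma_0(t)\,dt .
\]
This is nonzero by \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
We have $\tau_\theta(\nu)=\nu_1^\top M\nu_0$ with $M=\int\theta_1\,d\theta_0^\top$. For a nonzero matrix $N$, the polynomial $\nu_1^\top N\nu_0$ is nonzero for almost every $\nu$. Hence almost every collection of at most $L_0L_1$ matrices $\nu_1\nu_0^\top$ is linearly independent. This proves the claim for $J\ge L_0L_1$.

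For $J<L_0L_1$, it gives a matrix $N$ with $\mu_{j1}^\top N\mu_{j0}=0$ for all $j$ and $\nu_1^\top N\nu_0\ne0$. On $[0,1]$, let $\phi_0$ and $\chi$ have components
\[
\phi_{0k}(t)=\frac{\sin2\pi kt}{\pi k},\qquad \chi_k(t)=\cos2\pi kt-\cos2\pi(L_0+1)t\qquad(1\le k\le L_0),
\]
and put $\phi_1=N\chi$. Both $\phi_0$ and $\phi_1$ vanish at the endpoints and integrate to zero, and $\int\phi_1\,d\phi_0^\top=N$. For small $\epsilon$, the path $\theta_d(t)=te_d+\epsilon\phi_d(t)$ belongs to $\Theta$ and has $M=e_1e_0^\top/2+\epsilon^2N$. The paths for $\epsilon=0$ and a small $\epsilon>0$ are the required pair.
\end{proof}

\subsection{Proof for Fixed Studies}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $\M'=\{\mu_1,\dots,\mu_J\}$. We first check \eqref{eq:cond}. Suppose that some $u_0\ne0$ is orthogonal to every $\mu_{j0}$. Take $u$ not proportional to $e_1$, and let $j^*$ be the study with the $\lceil J/2\rceil$-th largest value of $\mu_{j1}^\top u$. Then $u_0$ and $u_1=u-(\mu_{j^*1}^\top u)e_1$ give a common median split, a contradiction. The other outcome group is symmetric, so \eqref{eq:cond} holds for some $\Lambda$.

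By compactness there is $\zeta>0$ such that, for all $j^*$, $A$ and unit vectors $u_0,u_1$, some inequality in \eqref{eq:split} is violated by at least $\zeta$.

Let $\delta>0$ and let $z$ be feasible. Sort its witnesses in increasing order. Let $j^*$ be the study in position $\lceil J/2\rceil$, and let $A$ contain the studies before it. Put $u_d=\theta_d(t_{j^*})-z_d$. By monotonicity and \eqref{eq:feasible}, these vectors satisfy \eqref{eq:split} up to an error $\delta$. Hence $\min_d\|u_d\|\le\delta/\zeta$, and \eqref{eq:lowerdist} gives
\[
\min(S_0,S_1)\le2\delta(1+1/\zeta)/\kappa .
\]
Take the right side as $h_0$ in Section~\ref{app:main}; again we may assume $h_0\le1$. The construction of the coarse cells and Step~2 use only that $h_0\ge\delta$. Every feasible point now lies in a coarse cell satisfying \eqref{eq:assigned}. Thus \eqref{eq:W} and \eqref{eq:coarse} give $\Delta_\theta(\delta)\le Ch_0$, with $C$ independent of $\theta$. The case $\delta=0$ follows by monotonicity.
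\end{proof}

\subsection{Proof for Selection on Covariates Only}\label{app:cohort}

Up to a rescaling of its axes, the ROC curve for stratum proportions $q$ is $(q^\top U,q^\top V)$. We work with the path $(U,V)\in\R^{2K}$ and rescale competing paths in the same way. Formulas \eqref{eq:f}--\eqref{eq:poly} then hold with $\nu_0=\nu_1=q$.

\begin{proof}[Proof of Theorem~\ref{thm:cohort}(i)]
Parametrize the path by $t=-y$. It is twice continuously differentiable. Its tangent $(u,v)$ has positive entries, and by hypothesis $u$ and $v$ are never proportional. Equation \eqref{eq:poly} reads
\[
(q^\top w_0)(q^\top v)=(q^\top w_1)(q^\top u).
\]
If this holds for all $q$, unique factorization of polynomials shows that $w$ is proportional to $(u,v)$. So membership of the gradient in a given proper subspace of $(u,v)^\perp$ again forces a nontrivial polynomial equation in $q$. The claim for $J\le2K-2$ now follows exactly as in Theorem~\ref{thm:lower}(i).

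Let $J\ge2K$. Let $\mathcal Z$ be the semialgebraic set of $(u,v,q_1,\dots,q_J)$ such that $u$ and $v$ are positive and not proportional, and the $J$ gradients have rank at most $2K-2$. At a point of $\mathcal Z$, at least two gradients lie in the span of their predecessors. Each of these spans is a proper subspace of $(u,v)^\perp$. Hence each fibre of $\mathcal Z$ over $(u,v)$ has dimension at most $J(K-1)-2$.

By $C^1$ cell decomposition \citep[Chapters 3, 4 and 7]{Dries}, $\mathcal Z$ is a finite union of sets of the form
\[
\{(a,F(a,\xi)):a\in\mathcal A,\ \xi\in(0,1)^m\},\qquad m\le J(K-1)-2,
\]
where $\mathcal A$ is a $C^1$ submanifold and $F$ is $C^1$. Restrict $a$ to the tangents $(u(t),v(t))$, which are Lipschitz in $t$. The study proportions for which the rank drops at some $t$ then lie in finitely many locally Lipschitz images of subsets of $\R^{m+1}$. They form a null set.

For all other study proportions, the derivative of $f=(f_{q_1},\dots,f_{q_J})$ has the tangent line as its kernel at every point of the path. Here we extend the functions $\varphi_{q_j}$ past their endpoints as $C^1$ functions. Parametrize the true path $y(s)$ and a competing path $z(s)$ by the sum $s$ of their coordinates. The difference $z(s)-y(s)$ has coordinate sum zero, while the tangent has positive coordinate sum. By compactness, there are $c,r>0$, not depending on the competing path, such that
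\[
|f(z(s))|\ge c\,|z(s)-y(s)|\qquad\text{whenever }|z(s)-y(s)|\le r .
\]
If the competing path is allowed in \eqref{eq:Delta}, then $|f(z(s))|\le C\delta$, because each $\varphi_{q_j}$ is Lipschitz. The continuous function $|z(s)-y(s)|$ starts at zero and cannot take values in $(C\delta/c,r]$. For small $\delta$, it therefore never exceeds $C\delta/c$. Lemma~\ref{lem:curves}(ii) gives $\Delta_\theta(\delta)=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cohort}(ii)]
Let $\Gamma$ be the image of the path $(U,V)$, including its endpoints. Let $\mathcal I$ be the real analytic set of tuples $(z,y_1,q_1,\dots,y_J,q_J)$ such that $z\notin\Gamma$, $y_j\in\R$, each $q_j$ is interior, and
\[
q_j^\top(U(y_j)-z_0)=q_j^\top(V(y_j)-z_1)=0\qquad(j\le J).
\]

Fix $z\notin\Gamma$. The $2\times K$ matrix with rows $U(y)-z_0$ and $V(y)-z_1$ is never zero. Its $(k,l)$ minor is analytic in $y$, and by hypothesis it is not identically zero. The matrix therefore has rank two except on a discrete set of $y$, where it has rank one. In either case the pairs $(y,q)$ solving the two equations form a set of dimension at most $K-2$. So each fibre of $\mathcal I$ over $z$ has dimension at most $J(K-2)$.

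A real analytic set is a countable union of analytic manifolds \citep{Bierstone}. Applying the rank theorem to the projection onto $z$, each of these manifolds has dimension at most
\[
2K+J(K-2)\le J(K-1).
\]
By Sard's theorem, almost every $(q_1,\dots,q_J)$ has a countable preimage in $\mathcal I$.

Fix such interior proportions, and let $\theta'$ have the same study curves as $\theta$. A point of $\theta'$ outside $\Gamma$ is not an endpoint of the path. Since the $q_j$ are interior, it does not project to an endpoint of any study curve, so it is the $z$-coordinate of a point of this preimage. Hence $\theta'$ has only countably many points outside $\Gamma$. Its distance from $\Gamma$ is continuous and starts at zero, so that distance vanishes identically. The path $\theta'$ thus lies in the arc $\Gamma$ and joins its endpoints, which gives $\theta'=\theta$. Finally, compactness of $\Theta$ and Lemma~\ref{lem:curves} give $\Delta_\theta(\delta)\to0$ as $\delta\to0$.
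\end{proof}

\end{document}
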